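# A kernel-based dynamic memory with the optimal competitive ratio

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Kernel methods; Projection; Competitive analysis; Column subset selection

## Abstract

A kernel learner with a budget stores at most $B$ instances and represents each new instance by its projection onto their span. We ask how small the accumulated projection error can be, compared with that of the best $d$-dimensional subspace. For any kernel bounded by one and any $p\ge1$, we give a randomized memory whose expected sum of $p$-th powers of the errors over $T$ rounds is at most $\big(\frac{B+1}{B+1-d}\big)^p$ times that of any fixed subspace of dimension $d\le B$, plus $B+2B\log_2(1+T/B)$. The method does not know $d$, uses only kernel values, and takes $O(B^2)$ operations per round. The bound holds even if the stream reacts to the contents of the memory. Against such streams, no memory of $B$ instances attains a smaller factor with an additive term $o(T)$. The key operation is a random exchange that preserves the volume spanned by the rescaled stored instances. With gradual forgetting, a similar bound holds on every time interval. As an application, we bound the expected mistakes of a Perceptron with at most $2B$ support instances against moving competitors of any prescribed norm. The cost of the budget in this bound depends on the distance of the data from a switching subspace of dimension at most $B/3$, and on the number of switches.

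## 1. Introduction

An online kernel learner keeps its knowledge in a set of stored instances. If it runs for a long time with a fixed amount of memory, it must repeatedly decide which instances to keep, without knowing which will be needed later.

The kernel Perceptron illustrates the difficulty. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and write $\phi(x)=k(x,\cdot)$. The hypothesis in round $t$ has the form

$$
f_t=\sum_{x_i\in S_t}\alpha_i\phi(x_i),
$$

where $S_t$ is the support set. A mistake on $(x_t,y_t)$ adds $y_t\phi(x_t)$ to the hypothesis, so noise or a changing target makes $S_t$ grow without limit.

One remedy is to impose a budget $B$ and remove instances (Cavallanti, Cesa-Bianchi, & Gentile, 2007; Dekel, Shalev-Shwartz, & Singer, 2008). The general mistake bounds of these methods, and that of the recent Ahpatron (Liao, Li, Liao, Hu, & Dang, 2024), cover competitors of norm $O(\sqrt B)$. Another remedy is to replace $\phi(x_t)$ by its projection onto the stored instances when the error is small (Csató & Opper, 2002; Engel, Mannor, & Meir, 2004; Orabona, Keshet, & Caputo, 2009). This exploits the geometry of the data, and the resulting support size can be bounded under assumptions on eigenvalue decay (Li & Liao, 2023). He and Wu (2012) combined an incremental projection with a decremental one, which removes the least informative instance. They found experimentally that this *dynamic memory* follows non-stationary data well. Their mistake bound, however, depends on the projection errors, and they do not show that a fixed budget keeps these errors small.

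The natural benchmark for these errors is the best subspace of a given dimension $d$. When all data are available, some $B\ge d$ instances have total squared error within a factor $(B+1)/(B+1-d)$ of it (Deshpande, Rademacher, Vempala, & Wang, 2006; Guruswami & Sinop, 2012). Sequential sampling methods store more instances than the dimension they compete with, by logarithmic factors in the length or conditioning of the stream (Bhaskara, Lattanzi, Vassilvitskii, & Zadimoghaddam, 2019; Braverman et al., 2020; Calandriello, Lazaric, & Valko, 2017a; Cohen, Musco, & Pachocki, 2016). Online principal component analysis and Frequent Directions have memory independent of the stream length (Ghashami, Liberty, Phillips, & Woodruff, 2016; Warmuth & Kuzmin, 2008), as does column selection guided by a sketch (Cohen, Musco, & Musco, 2017). These methods keep linear combinations of past vectors, which a general kernel cannot evaluate once the instances are gone.

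In the present study we show that $B$ stored instances suffice to compete with every dimension $d\le B$ at once, and we find the exact ratio against adaptive streams. Put

$$
\Gamma_d=\frac{B+1}{B+1-d}. \tag{1}
$$

For the sum of the $p$-th powers of the projection errors, our memory has ratio $\Gamma_d^p$ in expectation, with a logarithmic additive term (Theorem 1). No memory has a smaller ratio with a sublinear additive term (Theorem 4). Thus $2d$ instances give ratio at most $2$ for the sum of the errors. For fixed $p$ and $0<\epsilon\le1$, ratio $1+\epsilon$ needs only $O(d/\epsilon)$ instances. To our knowledge, no earlier method achieves a constant ratio on arbitrary streams using only kernel values and a number of instances that depends on $d$ alone.

The problem contains paging as a special case. For orthonormal instances, the error is zero if the instance is stored and one otherwise. The number $\Gamma_d$ is the paging ratio $B/(B+1-d)$ of Sleator and Tarjan (1985), with one added to the numerator because our competitor need not load a request. Theorem 1 shows that arbitrary correlations between instances do not increase this ratio.

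We then extend the guarantee to switching and drifting subspaces (Theorem 2 and Corollary 1), and derive a mistake bound for non-stationary classification (Theorem 3).

## 2. The projection error

We assume $k(x,x)\le1$ throughout. A *memory of size $B\ge1$* is any rule, possibly randomized, that maintains sets with

$$
S_1=\emptyset,\qquad S_{t+1}\subseteq S_t\cup\{x_t\},\qquad |S_{t+1}|\le B .
$$

Let $P_t$ be the orthogonal projection onto the span of $\{\phi(x):x\in S_t\}$. The projection error in round $t$ is

$$
\delta_t=\|\phi(x_t)-P_t\phi(x_t)\|\le1 .
$$

It is measured before $x_t$ can be stored. For $p\ge1$, an interval $I\subseteq\{1,\dots,T\}$ and a subspace $V\subseteq\mathcal H$, define

$$
L_I=\sum_{t\in I}\delta_t^p,\qquad L_I(V)=\sum_{t\in I}\operatorname{dist}(\phi(x_t),V)^p .
$$

We omit $I$ when it is the whole stream. The competitor $V$ need not be spanned by instances.

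A stream is *adaptive* if $x_t$ may depend on everything that happened before round $t$, including the random choices of the memory. This is the situation in a Perceptron, whose state determines which instances cause updates. Competitors and intervals are always non-random. For a stream fixed in advance, we may therefore choose the best $V$ in hindsight. If $p=2$ and $\dim V=d$, its loss is the sum of all but the $d$ largest eigenvalues of the kernel matrix.

For linearly independent vectors $z_0,\dots,z_B$ with Gram matrix $G$, the *volume* is $\sqrt{\det G}$. The *height* $h_i$ is the distance from $z_i$ to the span of the other vectors. Let $u_0,\dots,u_B$ be the dual basis of their span, so that $\langle u_i,z_j\rangle$ is one if $i=j$ and zero otherwise. We use the standard identities

$$
h_i^{-2}=\|u_i\|^2=(G^{-1})_{ii},\qquad
\operatorname{vol}(z_0,\dots,z_B)=h_i\operatorname{vol}(z_j:j\ne i). \tag{2}
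$$

The following elementary trace inequality is the source of $\Gamma_d$.

**Lemma 1.** *Let $\dim V\le d\le B$ and $\varepsilon_i=\operatorname{dist}(z_i,V)$. Then*

$$
\sum_{i=0}^B\left(\frac{\varepsilon_i}{h_i}\right)^p\ge\frac{B+1}{\Gamma_d^p}.
$$

**Proof.** Let $\Pi$ be the orthogonal projection onto $V$. The map $Q:w\mapsto\sum_i\langle u_i,w\rangle z_i$ is the orthogonal projection onto the span of the $z_i$. Hence

$$
B+1-d\le\operatorname{tr}Q-\operatorname{tr}(\Pi Q)
=\sum_{i=0}^B\langle u_i,z_i-\Pi z_i\rangle
\le\sum_{i=0}^B\frac{\varepsilon_i}{h_i}.
$$

The mean of the $B+1$ ratios is thus at least $1/\Gamma_d$. The claim follows by convexity. □

## 3. Projection with volume-preserving memory

Each stored instance carries a positive weight. We write $Z=(z_1,z_2,\dots)$ for the list of weighted feature vectors. The weights do not affect the span or the projection error. They serve only to decide what is removed.

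### 3.1. Incremental step

The instance $x_t$ is *admitted* with probability $\delta_t^p$. If it is not admitted, the memory stays unchanged. Otherwise we form the candidate

$$
z_0=\phi(x_t)/\delta_t ,
$$

whose distance from the span of $Z$ is $h_0=1$. If fewer than $B$ vectors are stored, we append $z_0$. We call this a *fill*. Sampling by the residual is an established idea (Bhaskara et al., 2019; Deshpande et al., 2006).

### 3.2. Decremental step

If the memory is full, we compute the heights $h_1,\dots,h_B$ within the family $z_0,\dots,z_B$. By Eq. (2), for any $a>0$,

$$
\text{replacing } z_i \text{ by } az_0 \text{ multiplies } \operatorname{vol}(Z) \text{ by } a/h_i . \tag{3}
$$

There are two cases.

*Repair.* Some height is less than one. With probability $1/2$, we replace a vector of smallest height by $2^{1/p}z_0$. Otherwise we drop the candidate.

*Exchange.* All heights are at least one. We select at most one index, choosing $i$ with probability $1/(Bh_i^p)$, and replace $z_i$ by $h_iz_0$. These probabilities sum to at most one. If no index is selected, we drop the candidate.

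We call an admission a repair or an exchange whether or not a replacement takes place. After every exchange, all stored vectors are multiplied by $2^{-\beta/(pB)}$, where $0\le\beta\le1/2$ is a forgetting rate.

The repair resembles the volume-increasing swaps of rank-revealing factorizations (Gu & Eisenstat, 1996). The exchange probabilities resemble those of the Harmonic caching rule (Raghavan & Snir, 1994) and of Markov chains for volume sampling (Anari, Oveis Gharan, & Rezaei, 2016). Shrinking is also used in Forgetron (Dekel et al., 2008).

The new ingredient is the factor $h_i$ given to the candidate. It keeps the volume unchanged, so the replacement cannot undo the progress made by repairs. Its $p$-th power also cancels the $h_i^{-p}$ in the selection probability, which is what yields the exact ratio.

### 3.3. The algorithms

Table 1 summarizes the method, which we call Volume-Preserving Memory (VPM). The stored vectors remain linearly independent, because an admitted instance has $\delta_t>0$. For orthonormal instances and $\beta=0$, VPM is paging with uniformly random eviction.

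**Table 1.** Volume-Preserving Memory.

| Step | Operation |
|---|---|
| Input | Budget $B$, exponent $p$, forgetting rate $\beta$. Start with $Z$ empty. In each round: |
| 1 | Receive $x_t$ and compute $\delta_t$. |
| 2 | With probability $1-\delta_t^p$, end the round. Otherwise set $z_0=\phi(x_t)/\delta_t$. |
| 3 | If $Z$ has fewer than $B$ vectors, append $z_0$ and end the round. |
| 4 | Compute $h_1,\dots,h_B$. |
| 5 | If $\min_i h_i<1$, replace a minimizing $z_i$ by $2^{1/p}z_0$ with probability $1/2$. End the round whether or not this replacement occurs. |
| 6 | Otherwise replace at most one vector, namely $z_i$ by $h_iz_0$ with probability $1/(Bh_i^p)$. Then multiply $Z$ by $2^{-\beta/(pB)}$. |

Let $K$ be the Gram matrix of $Z$, let $\mathbf k_i=\langle z_i,\phi(x_t)\rangle$, and put $\mathbf c=K^{-1}\mathbf k$. Block inversion gives

$$
\delta_t^2=k(x_t,x_t)-\mathbf k^\top\mathbf c,\qquad
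h_i^{-2}=(K^{-1})_{ii}+c_i^2/\delta_t^2 .
$$

The inverse is maintained by the usual insertion and deletion updates, as in He and Wu (2012), together with rescaling. A round takes at most $B+1$ kernel evaluations and $O(B^2)$ arithmetic operations. The auxiliary storage is $O(B^2)$ numbers.

Table 2 gives the associated classifier. Its hypothesis lies in the span of the instances that were in memory at the last projection in Step 4 and those admitted since. It therefore needs at most $2B$ support instances.

**Table 2.** The VPM Perceptron.

| Step | Operation |
|---|---|
| Input | $B$, radius $U>0$, step size $0<\lambda<1$. Set $f=0$ and start VPM with $p=2$, $\beta=1/2$. In each round: |
| 1 | Predict $\operatorname{sign}f(x_t)$ and receive $y_t$. If $y_tf(x_t)>0$, end the round. |
| 2 | Compute $\psi_t=P_t\phi(x_t)$ and pass $x_t$ to VPM. If it is admitted, add $(\phi(x_t)-P_t\phi(x_t))/\delta_t^2$ to $\psi_t$. |
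| 3 | Replace $f$ by the projection of $f+\lambda y_t\psi_t$ onto the ball of radius $U$. |
| 4 | After every $B$-th admission, project $f$ onto the span of the current memory and discard all other instances. |

## 4. Theoretical analysis

The analysis of VPM applies to any adaptive stream of vectors in the unit ball of $\mathcal H$.

Fix an interval $I$, and let $n_{\rm f},n_{\rm r},n_{\rm e}$ count the fills, repairs and exchanges in it. The admission probability equals the loss of the round, so

$$
\mathbb E L_I=\mathbb E(n_{\rm f}+n_{\rm r}+n_{\rm e}),\qquad n_{\rm f}\le B . \tag{4}
$$

Given an admission, let $az_0$ be the vector written into memory, with $a=0$ if nothing is written. In each of the three cases,

$$
\mathbb E[a^p\mid\text{past, }x_t,\text{ admission}]=1 . \tag{5}
$$

We bound the repairs through the volume, and the exchanges through the distance of the stored vectors from the competitor.

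### 4.1. The competitive ratio

Let $W=\sum_{z\in Z}\|z\|^p$. By Eq. (5), the expected increase of $W$ in a round with $\delta_t>0$ is at most $\delta_t^p\|z_0\|^p=\|\phi(x_t)\|^p\le1$. Hence, at every fixed time up to the end of round $T$,

$$
\mathbb E W\le T . \tag{6}
$$

**Lemma 2.** *For every interval,*

$$
\mathbb E n_{\rm r}\le2B\log_2(1+T/B)+2\beta(1+\mathbb E n_{\rm e}).
$$

**Proof.** Put $v=p\log_2\operatorname{vol}(Z)$, where the empty list has volume one. A fill leaves $v=0$. By Eq. (3), a repair increases $v$ by at least one with probability $1/2$, and otherwise leaves it unchanged. An exchange, including the shrinking, decreases $v$ by exactly $\beta$.

Before an exchange all heights are at least one. The successive Gram–Schmidt distances of $z_1,\dots,z_B$ are no smaller than these heights, so $v\ge0$ at that moment. Consequently $v\ge-\beta$ at all times.

If the memory is full, Hadamard's inequality and the arithmetic–geometric mean inequality give $v\le B\log_2(W/B)$. Thus $v\le B\log_2(1+W/B)$ always. Summing the expected increments over $I$, and using Eq. (6) and Jensen's inequality, we obtain

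$$
\tfrac12\mathbb E n_{\rm r}-\beta\,\mathbb E n_{\rm e}\le B\log_2(1+T/B)+\beta . \qquad\square
$$

Call a stored vector *new* if it was written during $I$, and *old* otherwise. Define, at the start of round $t\in I$,

$$
\omega_t=\min\Big\{1,\ \frac{\Gamma_d^p}{B+1}\sum_{z\text{ old}}\|z\|^p\Big\}.
$$

**Lemma 3.** *If $\dim V\le d\le B$, then*

$$
\mathbb E n_{\rm e}\le\Gamma_d^p\,\mathbb E L_I(V)+\mathbb E\sum_{\text{exchanges }t\in I}\omega_t .
$$

**Proof.** Consider the potential

$$
\Phi=\sum_{z\text{ new}}\operatorname{dist}(z,V)^p .
$$

It is zero at the start of $I$ and satisfies $0\le\Phi\le W$, so it is integrable. Shrinking cannot increase it.

Condition on the past, on $x_t$ and on an admission in round $t$. Write $\varepsilon_i=\operatorname{dist}(z_i,V)$, and let $\Delta$ be the conditional expected change of $\Phi$. For a fill or a repair, Eq. (5) gives $\Delta\le\varepsilon_0^p$. For an exchange, subtracting the contribution of the removed vector gives

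$$
\Delta\le\varepsilon_0^p-\frac1B\sum_{i\ge1,\ z_i\text{ new}}\left(\frac{\varepsilon_i}{h_i}\right)^p . \tag{7}
$$

In an exchange, $h_0=1$, and $\varepsilon_i/h_i\le\|z_i\|$ for every old vector. Lemma 1 therefore implies

$$
\varepsilon_0^p+\sum_{i\ge1,\ z_i\text{ new}}\left(\frac{\varepsilon_i}{h_i}\right)^p
\ge\frac{B+1}{\Gamma_d^p}(1-\omega_t). \tag{8}
$$

Let $\chi_t$ be one for an exchange and zero for a fill or a repair. In all three cases we have shown that

$$
\chi_t(1-\omega_t)\le\Gamma_d^p\Big(\varepsilon_0^p-\frac{B}{B+1}\Delta\Big). \tag{9}
$$

Multiply Eq. (9) by the admission probability $\delta_t^p$, and note that $\delta_t^p\varepsilon_0^p=\operatorname{dist}(\phi(x_t),V)^p$. Without an admission, $\Phi$ does not change. Taking expectations and summing over $I$ gives

$$
\mathbb E\sum_{\text{exchanges }t\in I}(1-\omega_t)
\le\Gamma_d^p\Big(\mathbb E L_I(V)-\frac{B}{B+1}\mathbb E\Phi_{\rm end}\Big).
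$$

Since $\Phi_{\rm end}\ge0$, the claim follows. □

**Theorem 1.** *Let $k(x,x)\le1$ and $p\ge1$, and run VPM with $\beta=0$. For every adaptive stream, every $T$, every $d\le B$ and every fixed subspace $V$ of dimension at most $d$,*

$$
\mathbb E L\le\left(\frac{B+1}{B+1-d}\right)^p\mathbb E L(V)+B+2B\log_2\Big(1+\frac TB\Big). \tag{10}
$$

*The expected number of instances written into memory satisfies the same bound.*

**Proof.** Take $I=\{1,\dots,T\}$. There are no old vectors, so every $\omega_t$ is zero. Insert Lemmas 2 and 3 into Eq. (4). The last statement holds because every write requires an admission. □

For independent, identically distributed data, Theorem 1 also gives a one-pass method for selecting Nyström landmarks. Let $\tau$ be an independent uniform index in $\{1,\dots,T\}$, and let $x$ be a fresh instance. Dividing Eq. (10) by $T$ gives

$$
\mathbb E\|\phi(x)-P_\tau\phi(x)\|^p
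\le\Gamma_d^p\inf_{\dim V\le d}\mathbb E\operatorname{dist}(\phi(x),V)^p
+\frac{B+2B\log_2(1+T/B)}{T}.
$$

No eigenvalue gap or bound on the ambient dimension is needed.

### 4.2. Non-stationary data

Without forgetting, an instance with a large weight may stay in memory long after the data have moved. A positive $\beta$ limits the influence of the past.

**Theorem 2.** *Let $k(x,x)\le1$ and $p\ge1$, and run VPM with $0<\beta\le1/2$. For every adaptive stream, every fixed interval $I\subseteq\{1,\dots,T\}$ and every fixed $V$ with $\dim V\le d\le B$,*

$$
\mathbb E L_I\le(1+2\beta)\Gamma_d^p\,\mathbb E L_I(V)+A_d,
\qquad
A_d=\frac{4B}{\beta}\log_2\Big(3+\frac{3\Gamma_d^pT}{B}\Big). \tag{11}
$$

**Proof.** Let $w$ be the value of $\Gamma_d^pW/(B+1)$ at the start of $I$. Number the exchanges in $I$ by $j=0,1,\dots$. At exchange $j$, each remaining old vector has been shrunk $j$ times during $I$, so $\omega_t\le\min\{1,w2^{-\beta j/B}\}$. Comparison with an integral gives

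$$
\sum_{\text{exchanges }t\in I}\omega_t
\le1+\int_0^\infty\min\{1,w2^{-\beta u/B}\}\,du
\le1+\frac B\beta\log_2\big(e(1+w)\big).
$$

Put $\ell=\log_2(3+3\Gamma_d^pT/B)$. By Eq. (6), Jensen's inequality and Lemma 3,

$$
\mathbb E n_{\rm e}\le\Gamma_d^p\,\mathbb E L_I(V)+1+B\ell/\beta .
$$

Also $\log_2(1+T/B)\le\ell-3/2$. Eq. (4) and Lemma 2 now yield

$$
\begin{aligned}
\mathbb E L_I
&\le B+2B(\ell-3/2)+2\beta+(1+2\beta)\mathbb E n_{\rm e}\\
&\le(1+2\beta)\Gamma_d^p\,\mathbb E L_I(V)+(3-2B)+2B\ell+2B\ell/\beta .
\end{aligned}
$$

Since $3-2B\le1\le B\ell$ and $\beta\le1/2$, the last three terms sum to at most $4B\ell/\beta$. □

For a sequence of subspaces $V_1,\dots,V_T$ with orthogonal projections $\Pi_t$, define the number of switches and the drift by

$$
s=\sum_{t=2}^T\big(\dim(V_{t-1}+V_t)-\dim V_{t-1}\big),\qquad
\Theta=\sum_{t=2}^T\|\Pi_t-\Pi_{t-1}\|_{\rm op}.
$$

For example, if $V_t$ is spanned by another memory that knows a fixed stream in advance, then $s$ is at most the number of instances it loads.

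**Corollary 1.** *In the setting of Theorem 2, let $V_1,\dots,V_T$ be fixed subspaces of dimension at most $d$, and put $r_t=\operatorname{dist}(\phi(x_t),V_t)$. For every integer $0\le j\le B-d$ and every $\theta>0$,*

$$
\mathbb E L\le(1+2\beta)\Gamma_{d+j}^p\,\mathbb E\sum_t r_t^p+\Big(1+\frac{s}{j+1}\Big)A_{d+j}, \tag{12}
$$

$$
\mathbb E L\le(1+2\beta)\Gamma_d^p\,\mathbb E\sum_t(r_t+\theta)^p+\Big(1+\frac\Theta\theta\Big)A_d . \tag{13}
$$

**Proof.** For Eq. (12), begin a new interval as soon as more than $j$ switches have occurred since the first round of the current one. This creates at most $1+s/(j+1)$ intervals. In each of them, the sum of the subspaces $V_t$ has dimension at most $d+j$. Apply Theorem 2 to that sum.

For Eq. (13), begin a new interval as soon as $\Pi_t$ differs by more than $\theta$ from the first projection of the current one. This creates at most $1+\Theta/\theta$ intervals. In each of them, $\phi(x_t)$ lies within $r_t+\theta$ of the first subspace. Apply Theorem 2 to that subspace. □

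### 4.3. The mistake bound

The projection error measures what is missing from incoming instances. A classifier also loses information when support instances leave. The next theorem accounts for both losses. Let $\mathcal M$ be the set of rounds with $y_tf_t(x_t)\le0$, and let $M=|\mathcal M|$.

**Theorem 3.** *Fix a sequence of examples with $k(x_t,x_t)\le1$ and $y_t\in\{-1,1\}$. Let $g_1,\dots,g_T\in\mathcal H$ have norm at most $U$, and let $V_1,\dots,V_T$ be subspaces of dimension at most $B/3$ with $s$ switches. Define*

$$
D=\sum_t\max\{0,1-y_tg_t(x_t)\},\quad
J=\sum_{t\ge2}\|g_t-g_{t-1}\|,\quad
\Lambda=\mathbb E\sum_{t\in\mathcal M}\operatorname{dist}(\phi(x_t),V_t)^2 .
$$

*Then the VPM Perceptron satisfies*

$$
(1-\lambda)\,\mathbb E M\le D+\frac{UJ}{\lambda}
+\frac{U^2}{\lambda}\left[\frac12+\frac{9\Lambda}{B}
+4\Big(1+\frac{3s}{B}\Big)\log_2\Big(3+\frac{27T}{B}\Big)\right]. \tag{14}
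$$

**Proof.** We use the tracking argument of Zinkevich (2003). Each reduction of the support set is charged separately, as in Calandriello, Lazaric, and Valko (2017b) and Liao et al. (2024).

In a mistake round, conditionally on the past,

$$
\mathbb E\psi_t=\phi(x_t),\qquad
\mathbb E\|\psi_t\|^2\le\|P_t\phi(x_t)\|^2+1\le2 .
$$

Let $\Psi=\|f\|^2-2\langle f,g_t\rangle$. It starts at zero and is never below $-U^2$. Projection onto the ball does not increase the distance to $g_t$. Hence the expected change of $\Psi$ in Step 3 is at most

$$
2\lambda y_t\big(f_t(x_t)-g_t(x_t)\big)+2\lambda^2
\le2\lambda\max\{0,1-y_tg_t(x_t)\}-2\lambda(1-\lambda).
$$

Step 4 removes an orthogonal component $q$ of $f$. This changes $\Psi$ by $-\|q\|^2+2\langle q,g_t\rangle\le U^2$. Passing from $g_t$ to $g_{t+1}$ changes it by at most $2U\|g_{t+1}-g_t\|$. If $n$ is the number of admissions, summation gives

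$$
2\lambda(1-\lambda)\,\mathbb E M\le2\lambda D+2UJ+U^2\big(1+\mathbb E n/B\big). \tag{15}
$$

Regard VPM as receiving $\phi(x_t)$ in mistake rounds and the zero vector otherwise. This is an adaptive stream. Apply Eqs. (4) and (12) with $d=j=\lfloor B/3\rfloor$, so that $\Gamma_{d+j}\le3$ and $j+1>B/3$. We obtain

$$
\mathbb E n\le18\Lambda+8B\Big(1+\frac{3s}{B}\Big)\log_2\Big(3+\frac{27T}{B}\Big).
$$

Substitution into Eq. (15) proves the theorem. □

In particular, suppose that every $\phi(x_t)$ lies within $\eta$ of $V_t$, so that $\Lambda\le\eta^2\mathbb E M$. If $B\ge72\eta^2U^2$ and $\lambda=1/2$, then

$$
\mathbb E M\le4D+8UJ+O\big(U^2(1+s/B)\log(2+T/B)\big).
$$

The bounds of Orabona et al. (2009) and He and Wu (2012) require projection errors below $1/U$, while the general budget bounds require $B=\Omega(U^2)$. Here both conditions may fail. The subspaces may also change over time, and the learner knows neither them nor $\eta$.

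## 5. Optimality and comparison

### 5.1. Lower bounds

The following bounds hold for every memory, with no restriction on its running time or auxiliary storage. Part (b) adapts the example of Deshpande and Vempala (2006).

**Theorem 4.** *Consider the linear kernel on the unit ball of $\ell_2$. Let $1\le d\le B$ and $p\ge1$, and take any memory of size $B$.*

*(a) For every $0<\sigma\le1$ there are a fixed $d$-dimensional subspace $V$ and an adaptive stream such that, for all $T$,*

$$
L(V)=T\sigma^p\Gamma_d^{-p/2},\qquad
L\ge\frac{\Gamma_d^p}{\big(1+\sigma^2(\Gamma_d-1)\big)^{p/2}}\,L(V).
$$

*Hence no ratio below $\Gamma_d^p$ is possible against adaptive streams with an additive term $o(T)$.*

*(b) For streams fixed in advance, no ratio below $(1+d/B)^{p/2}$ is possible with an additive term $o(T)$.*

*(c) For every $C\ge1$ and $T\ge d$, there are a fixed stream of length $T$ and a $d$-dimensional subspace $V$ such that*

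$$
L+(\text{number of writes})\ge C\,L(V)+\frac{3d}{4}\left\lfloor\frac{\log(T/d)}{p\log(16C)}\right\rfloor .
$$

**Proof.** (a) By the Schur–Horn theorem, a real symmetric matrix with prescribed eigenvalues can have any diagonal majorized by them (Horn, 1954). Thus there is an orthogonal projection $Q$ on $\mathbb R^{B+1}$ of rank $B+1-d$ whose diagonal entries all equal $1/\Gamma_d$. Let $V=\ker Q$, and for the standard basis $e_0,\dots,e_B$ put

$$
\xi_i=e_i-Qe_i+\sigma Qe_i .
$$

These vectors lie in the unit ball, each at distance $\sigma/\sqrt{\Gamma_d}$ from $V$. Their dual basis is $e_i-Qe_i+\sigma^{-1}Qe_i$. By Eq. (2), each has height

$$
h=\frac{\sigma\sqrt{\Gamma_d}}{\sqrt{1+\sigma^2(\Gamma_d-1)}} .
$$

In every round, present a vector $\xi_i$ that is not stored. Then $\delta_t\ge h$, which gives the inequality. The last statement follows by fixing a sufficiently small $\sigma$ and letting $T$ grow.

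(b) Take orthonormal vectors $e_1,\dots,e_d,e'_1,e'_2,\dots$ and $0<\sigma\le1$. Let $x_t=(e_{j_t}+\sigma e'_t)/2$, where the indices $j_t$ are independent and uniform in $\{1,\dots,d\}$. The span $V$ of $e_1,\dots,e_d$ has loss $(\sigma/2)^p$ in every round. If the memory holds $m$ instances with index $j_t$, then

$$
\delta_t^2=\frac{\sigma^2}{4}\Big(1+\frac1{m+\sigma^2}\Big).
$$

The function $m\mapsto(1+1/(m+\sigma^2))^{p/2}$ is decreasing, and it is convex because its logarithm is convex. The conditional mean of $m$ is at most $B/d$. Therefore

$$
\mathbb E L\ge\Big(1+\frac1{B/d+\sigma^2}\Big)^{p/2}L(V).
$$

Some fixed sequence of indices satisfies the same inequality. Again take $\sigma$ small and let $T$ grow.

(c) Let $b=16C$, and let $n$ be the integer part in the statement. The case $n=0$ is met by the zero stream, so assume $n\ge1$. Take orthonormal $e_0,\dots,e_n$. A block consists of $n$ runs, where run $j$ repeats

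$$
\xi_j=\tfrac12(e_0+b^{-j}e_j)
$$

exactly $N_j=\lceil(4b^{j-1})^p\rceil$ times. The length of a block is at most $4^{p+1}b^{p(n-1)}\le b^{pn}\le T/d$. Concatenate $d$ blocks in mutually orthogonal spaces, and pad with zero vectors. Let $V$ be spanned by the vectors $e_0$ of the blocks.

The vector $e_0-\sum_{1\le i<j}b^ie_i$ is orthogonal to every instance preceding run $j$. It has norm at most $2b^{j-1}$ and inner product $1/2$ with $\xi_j$. So $\xi_j$ is at distance at least $1/(4b^{j-1})$ from the span of those instances. During the run, the memory must therefore write $\xi_j$ or suffer loss at least one.

The loss of $V$ in this run is $N_j(b^{-j}/2)^p\le2(2/b)^p\le1/(4C)$. Summing over the $dn$ runs completes the proof. □

Theorems 1 and 4(a) determine the optimal ratio against adaptive streams for all $1\le d\le B$ and $p\ge1$. For fixed $p$ and small $\epsilon$, part (b) shows that ratio $1+\epsilon$ requires $B=\Omega(d/\epsilon)$ even for fixed streams. For $B=2d$ and fixed $p$, part (c) shows that the additive term of Eq. (10) has the right order when writes are charged along with the loss.

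### 5.2. Comparison with other removal rules

Three familiar rules have no bounded ratio, even for $d=1$. The examples use the linear kernel and orthonormal vectors $e_i$.

*No removal.* Suppose that a Projectron stops accepting instances once it holds $B$ of them. Present $e_1,\dots,e_B$ and then $e_0$ forever. Its loss grows linearly, while the line through $e_0$ has total loss $B$.

*Removal of the oldest instance.* Present $e_0,\sigma e_1,\dots,\sigma e_B$ cyclically. The memory loses at least one per cycle. The line through $e_0$ loses $B\sigma^p$, which can be arbitrarily small.

*Removal with minimum information loss.* Consider the fixed-budget algorithm of He and Wu (2012) with insertion threshold below $1/2$. Present $e_1,\dots,e_B$ and then $e_0/2$ forever, always with the label opposite to the prediction made at score zero. Removing an old instance changes the hypothesis by one in norm, whereas removing the newcomer changes it by $1/2$. The newcomer is therefore always removed, and both the loss and the number of mistakes grow linearly. These data are separated with unit margin by a function of norm $\sqrt{B+4}$. For $B\ge3$, Theorem 3 with this radius and $\lambda=1/2$ gives $O(B\log(2+T/B))$ expected mistakes.

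## 6. Conclusions

We have determined the best ratio with which a memory of $B$ instances can compete against a $d$-dimensional subspace on adaptive streams. For the $p$-th power of the projection error it is $\big((B+1)/(B+1-d)\big)^p$. One algorithm attains it for all $d\le B$, with the same order of cost per round as earlier projection methods. Gradual forgetting extends the guarantee to moving subspaces and gives a fixed-budget Perceptron for non-stationary data.

Our guarantees are in expectation and assume exact arithmetic, and we have not tested the algorithms experimentally. We leave open whether a deterministic memory can attain the same ratio, and whether the logarithmic term is necessary when writes are free. For streams fixed in advance, we have shown only that the optimal ratio lies between $(1+d/B)^{p/2}$ and $\Gamma_d^p$.
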